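# The LASSO Loss at the Donoho–Tanner Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

For an i.i.d. Gaussian design with fixed noise level and penalty, the LASSO loss concentrates around the value predicted by state evolution. We determine the loss in the critical regime, where the noise and the penalty vanish and $n/p$ tends to the Donoho–Tanner threshold $\delta_c$. We assume Gaussian design and noise, and an i.i.d. sparse prior of finite variance whose nonzero part gives mass $\sim\gamma u^a$ to $[-u,u]$. The loss then follows state evolution at a *random* sample size: $n$ must be shifted by the fluctuation of the number of measurements that basis pursuit needs on the realized design. As a result, the loss fails to concentrate exactly when, along a subsequence, $n-\delta_cp=O(\sqrt p)$ and the normalized noise and penalty are $O(p^{-1/4-1/(2a)})$. In this window we find the non-Gaussian limit law of $p^{1/a}$ times the mean squared error. Under nondegeneracy and near-criticality conditions, the shifted state evolution holds for every norm penalty, on all scales between $\log p$ and $p$ measurements. The proof rests on a new form of the approximate kinematic formula for two nested convex cones.

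## 1 INTRODUCTION

We want to recover a vector $\beta\in\mathbb R^p$ from $n$ linear measurements
$$y=X_n\beta+\sigma w,\tag{1}$$
where $X_n\in\mathbb R^{n\times p}$ and $w\in\mathbb R^n$ have independent standard normal entries. For a norm $f$ and $\lambda>0$, let
$$\widehat\beta_n\in\arg\min_b\ \tfrac12\|y-X_nb\|^2+\lambda f(b).\tag{2}$$
For $\lambda=0$, let $\widehat\beta_n$ minimize $f(b)$ subject to $X_nb=y$. The choice $f=\|\cdot\|_1$ gives the LASSO and basis pursuit. Because $n$ will vary, the design is not normalized. For a design with entries of variance $1/n$, the corresponding noise level and penalty are $\bar\sigma=\sigma/\sqrt n$ and $\bar\lambda=\lambda/n$.

For fixed $\bar\sigma,\bar\lambda>0$ and $n/p\to\delta$, the LASSO loss converges to a fixed point of state evolution [Bayati and Montanari, 2012]. Deviation bounds are given in [Rush, 2020], using the geometric convergence of state evolution to that fixed point. Bounds based on Gaussian comparison are given in [Miolane and Montanari, 2021, Celentano et al., 2023].

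The fixed point loses its stability at the point of most interest in compressed sensing, where $\bar\sigma,\bar\lambda\to0$ and $n/p$ tends to the smallest ratio $\delta_c$ that allows exact recovery [Donoho and Tanner, 2009]. We ask whether the loss still concentrates there, and what its rate is.

The noise sensitivity is known to diverge at $\delta_c$ [Donoho et al., 2011, Oymak et al., 2013]. Low-noise expansions away from $\delta_c$ appear in [Weng et al., 2018]. Critical exponents were derived from the mean-field equations in [Ramezanali et al., 2015]. The *probability* of exact recovery changes within $O(\sqrt p)$ measurements of the threshold [Amelunxen et al., 2014], with a Gaussian profile [Goldstein et al., 2017]. A related finite-length scaling law is known for LDPC codes [Amraoui et al., 2009]. To our knowledge, the *loss* inside the window has not been determined. Gaussian comparison locates the optimal cost only to an accuracy worth about $\sqrt p$ measurements, which is the width of the whole window.

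We show that at this scale the loss depends on the data through a single random integer, the number $N_*$ of rows that noiseless basis pursuit needs. The learning curve $n\mapsto\|\widehat\beta_n-\beta\|$ is the state evolution curve, translated so that its threshold lies at $N_*$.

**Notation.** Limits are as $p\to\infty$, and $a\ll b$ means $a/b\to0$. The constants $K,c>0$ may change from line to line. We write $Z$ for a standard normal variable and $z$ for a standard normal vector. Soft thresholding is $\eta(x;\alpha)=\operatorname{sign}(x)(|x|-\alpha)_+$. A function $\phi$ on $\mathbb R$ is pseudo-Lipschitz if $|\phi(x)-\phi(x')|\le K(1+|x|+|x'|)|x-x'|$. Statements about $\widehat\beta_n$ hold for every minimizer.

**Outline.** Section 2 introduces the recovery threshold and state evolution. Section 3 states the results and derives the LASSO theorem from the general one. Section 4 proves the general theorem, and Section 5 proves the geometric estimate behind it.

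## 2 STATE EVOLUTION AND THE RECOVERY THRESHOLD

### 2.1 The Recovery Threshold

For a closed convex cone $C$ with projection $\Pi_C$, put
$$q_C(z)=\|\Pi_Cz\|^2=\max_{x\in C}\,(2z\cdot x-\|x\|^2),\qquad d(C)=\mathbb E\,q_C(z).$$
The number $d(C)$ is the statistical dimension. Given i.i.d. standard normal vectors $g_1,g_2,\dots$, let
$$L_n=\{g_1,\dots,g_n\}^\perp,\qquad N(C)=\min\{n\ge0:\ C\cap L_n=\{0\}\}.$$
The intrinsic volumes of $C$ define an integer random variable $I$, with mean $d(C)$, such that
$$q_C(z)\sim\chi^2_I,\qquad P(I>n)\le P(N(C)>n)\le P(I\ge n).\tag{3}$$
See [McCoy and Tropp, 2014], and the Crofton and interlacing formulas in [Amelunxen et al., 2014, Sec. 5]. In particular, $\mathbb EN(C)\le d(C)+1$.

If $C_1\subset C_2$, then $z-\Pi_{C_2}z$ lies in the polar of $C_1$. Hence
$$\Pi_{C_1}z\cdot\Pi_{C_2}z\ge q_{C_1}(z),\tag{4}$$
and $\|\Pi_{C_2}z-\Pi_{C_1}z\|^2\le q_{C_2}-q_{C_1}$. Since $\nabla q_C=2\Pi_C$, the Gaussian Poincaré inequality gives
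$$\operatorname{Var}(q_{C_2}-q_{C_1})\le4\,(d(C_2)-d(C_1)).\tag{5}$$

Let $F(h)=f(\beta+h)-f(\beta)$ and $f_\tau(x)=F(\tau x)/\tau$. As $\tau\downarrow0$, $f_\tau$ decreases to $f_0(x)=\max_{v\in\partial f(\beta)}v\cdot x$. Using the rows of the design as the $g_i$, define
$$C_*=\{f_0\le0\},\qquad d_*=d(C_*),\qquad N_*=N(C_*).$$
If $\sigma=\lambda=0$ and $n\ge N_*$, then $\beta$ is the unique solution. For the $\ell_1$ norm, $N_*$ is the first such $n$. By (3) and (5), $N_*=d_*+O_P(\sqrt p)$.

We use the following assumptions.

**(A1) Measurements.** $X_n$ and $w$ consist of the first $n$ rows of infinite arrays of independent $\mathcal N(0,1)$ variables, independent of $\beta$. The parameters $\sigma,\lambda\ge0$ are deterministic and may depend on $p$.

**(A2) LASSO.** Here $f=\|\cdot\|_1$, and the entries of $\beta$ are i.i.d. copies of a fixed $B$ with $\mathbb EB^2<\infty$ and $\rho=P(B\ne0)\in(0,1)$. For some $a,\gamma>0$, $P(0<|B|\le u)\sim\gamma u^a$ as $u\downarrow0$.

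**(A3) General norm.** The signal $\beta\ne0$ is deterministic, and
$$f\le K\sqrt p\,\|\cdot\|,\qquad f(\beta)\ge c\sqrt p\,\|\beta\|,\qquad cp\le d_*\le(1-c)p.$$

### 2.2 State Evolution

For $\tau,\alpha\ge0$, define
$$M(\tau,\alpha)=\max_x\{2z\cdot x-\|x\|^2-2\alpha f_\tau(x)\},\qquad\bar M=\mathbb EM.$$
The function $\bar M$ is convex in $\alpha$. The substitution $h=\tau x$ shows that $\tau\bar M$ is concave in $\tau$. For a real sample size $m$, the state evolution potential is the convex function
$$J_m(\tau)=\sup_{\alpha>0}\Big\{\frac{\tau}{2\alpha}\Big[m+\frac{\sigma^2}{\tau^2}-\bar M(\tau,\alpha)\Big]-\frac{\lambda}{2\alpha^2}\Big\}.\tag{6}$$
Let $\tau_*(m)$ be any minimizer on $[0,\infty]$, with endpoint values defined as limits. For the LASSO, the stationarity conditions in (6) are
$$m\tau^2=\sigma^2+\mathbb E\|\eta(\beta+\tau z;\alpha\tau)-\beta\|^2,\qquad\lambda=\alpha\tau\big(m-\mathbb E\|\eta(\beta+\tau z;\alpha\tau)\|_0\big).$$
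After normalization these are equations (10) and (11) of [Rush, 2020], with the empirical law of $\beta$ as the prior.

Let $\alpha_*$ minimize $\bar M(0,\cdot)$, and let $\bar x(z)$ be the maximizer in $M(0,\alpha_*)$. Put
$$G(\tau,\alpha)=\bar M(0,\alpha)-\bar M(\tau,\alpha)\ge0,\qquad e=-\frac{\beta}{\|\beta\|},\qquad\kappa=\frac{f(\beta)}{\|\beta\|}.$$

**Lemma 1.** *Under the first two conditions of (A3), $M(0,\alpha_*)-q_{C_*}$ is nonnegative and has mean $O(1)$. Under all of (A3), $\alpha_*\asymp1$ and $P(e\cdot\Pi_{C_*}z<0)\le Ke^{-cp}$.*

*Proof.* The maximizer in $M$ is a proximal map, so it is $1$-Lipschitz in $z$ and $K\sqrt p$-Lipschitz in $\alpha$. Therefore $\partial_\alpha M=-2f_\tau(x)$ is $K\sqrt p$-Lipschitz in $z$ and $Kp$-Lipschitz in $\alpha$.

We have $M(0,\alpha)=\operatorname{dist}^2(z,\alpha\partial f(\beta))$ and $q_{C_*}=\min_{\alpha\ge0}M(0,\alpha)$. Every $v\in\partial f(\beta)$ satisfies $v\cdot e=-\kappa$. So $M(0,\alpha)$ equals $(e\cdot z+\alpha\kappa)^2$ plus a convex function of $\alpha$. Let $\zeta$ be $\partial_\alpha M(0,\alpha_*)$ minus its mean. For $\alpha\ge0$,
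$$M(0,\alpha)\ge M(0,\alpha_*)+\zeta(\alpha-\alpha_*)+\kappa^2(\alpha-\alpha_*)^2.$$
Thus $M(0,\alpha_*)-q_{C_*}\le\zeta^2/(4\kappa^2)$, which has mean $O(1)$.

Next, $\alpha_*^2\kappa^2\le\bar M(0,\alpha_*)=d_*+O(1)$ and $\bar M(0,\alpha_*)^{1/2}\ge\sqrt p\,(1-K\alpha_*)$. Hence $\alpha_*\asymp1$.

Finally, the minimizer $\hat\alpha$ of $M(0,\cdot)$ satisfies $|\hat\alpha-\alpha_*|\le|\zeta|/\kappa^2$, and $e\cdot\Pi_{C_*}z=e\cdot z+\hat\alpha\kappa$. Gaussian concentration gives the last claim. ∎

## 3 MAIN RESULT

Let $\Psi_\rho(\alpha)=\rho(1+\alpha^2)+(1-\rho)\mathbb E\,\eta(Z;\alpha)^2$. Its minimum $\delta_c\in(0,1)$ is the Donoho–Tanner threshold, and we write $\alpha_c$ for its minimizer. Put
$$A=\frac{2\gamma}{a+2}\,\mathbb E\big[(Z+\alpha_c)_+^{a+2}-(Z-\alpha_c)_+^{a+2}\big],\qquad\nu^2=\sigma^2+\frac{\lambda^2}{\alpha_c^4\delta_cp}.$$
For $k\in\mathbb R$, let $T(k)$ be the positive root of
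$$k+Ap\,T^a=\nu^2/T^2.\tag{7}$$
If $\nu=0$ and $k\ge0$ there is no such root, and we set $T(k)=0$.

**Theorem 1.** *Assume (A1), (A2) and $\nu^2=o(p)$. Let $S$ be a deterministic sequence with $\log p\ll S\ll p$, and fix $K_0>1$. Uniformly over $n$ with $S\le|n-N_*|\le K_0S$,*
$$\frac1p\|\widehat\beta_n-\beta\|^2=(1+o_P(1))\,\delta_c\,T(n-N_*)^2.\tag{8}$$
*For pseudo-Lipschitz $\phi$, uniformly over those $n$ for which $T=T(n-N_*)>0$,*
$$\frac1p\sum_{j=1}^p\phi\Big(\frac{\widehat\beta_{n,j}-\beta_j}{T}\Big)=\mathbb E\phi(H)+o_P(1).$$
*Here $H=Z-\alpha_c\operatorname{sign}B$ if $B\ne0$ and $H=\eta(Z;\alpha_c)$ if $B=0$, with $Z$ independent of $B$.*

**Corollary 1.** *Assume (A1) and (A2). Let $n$ be deterministic with $n/p\to\delta_c$, and let $\omega=(\bar\sigma^2+\bar\lambda^2/\alpha_c^4)^{1/2}\to0$. Put $V=\delta_c(1+\alpha_c^2-\delta_c)$. Then (8) holds, with the following consequences.*

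*(i) If $(n-\delta_cp)/\sqrt p\to x\in\mathbb R$ and $\omega\,p^{1/4+1/(2a)}\to\omega_0\in[0,\infty)$, then*
$$p^{1/a}\cdot\frac1p\|\widehat\beta_n-\beta\|^2\ \xrightarrow{d}\ \delta_cU^2.$$
*For $\omega_0>0$, $U$ is the positive root of $x-\sqrt V Z+AU^a=\delta_c\omega_0^2/U^2$. For $\omega_0=0$, $U=\big((\sqrt VZ-x)_+/A\big)^{1/a}$.*

*(ii) The mean squared error equals $1+o_P(1)$ times a deterministic sequence if and only if*
$$|n-\delta_cp|/\sqrt p+\omega\,p^{1/4+1/(2a)}\to\infty.$$

**Remark 1.** A Bernoulli–Gaussian prior has $a=1$. For noiseless basis pursuit with $n=\lfloor\delta_cp\rfloor$, the total squared error $\|\widehat\beta_n-\beta\|^2$ converges in law to $\delta_cVA^{-2}Z_+^2$. The proof shows that a positive part of $V$ remains after conditioning on $\beta$.

**Remark 2.** Viewed from $N_*$, the learning curve is deterministic far below the scale $\sqrt p$. Suppose noiseless basis pursuit is $k$ measurements short of exact recovery, with $\log p\ll k\ll p$. By (8), its mean squared error is $(1+o_P(1))\,\delta_c\,(k/(Ap))^{2/a}$.

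Theorem 1 follows from a result for general norms.

**Theorem 2.** *Assume (A1) and (A3). Let $S$ and $\tau>0$ be deterministic sequences with $\log p\ll S\ll p$ and*
$$\frac{\tau\sqrt p}{\|\beta\|}\to0,\qquad\frac{\sigma^2}{\tau^2}+\frac{\lambda^2}{p\tau^2}+G(2\tau,\alpha_*)=O(S).\tag{9}$$
*Write $n'=n-(N_*-d_*)$ and $\hat h_n=\widehat\beta_n-\beta$. Fix $K_0>0$ and $\varepsilon\in(0,1)$, and let $\varphi:\mathbb R^p\to\mathbb R$ be deterministic and $1$-Lipschitz. With probability tending to one, every $n$ with $|n-N_*|\le K_0S$ satisfies*
$$\begin{aligned}\tau_*(n'-\varepsilon S)\le\tau\ &\Longrightarrow\ \|\hat h_n\|\le(1+\varepsilon)\tau\sqrt{d_*},\\ \tau_*(n'+\varepsilon S)\ge\tau\ &\Longrightarrow\ \|\hat h_n\|\ge(1-\varepsilon)\tau\sqrt{d_*},\\ \|\hat h_n\|\ge\varepsilon\tau\sqrt p\ &\Longrightarrow\ \big|\varphi(\hat h_n/\|\hat h_n\|)-\mathbb E\varphi(\bar x/\sqrt{d_*})\big|\le\varepsilon.\end{aligned}$$

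Condition (9) says that the relative error is small, and that at level $\tau$ the noise, the penalty and the curvature of $f$ are each worth $O(S)$ measurements. The norm need not be separable, smooth or polyhedral.

The next consequence sharpens the low-noise formula $\sigma^2d_*/(n-d_*)$ of [Oymak et al., 2013] near the threshold.

**Corollary 2.** *Assume (A1), (A3), $\lambda=0$ and $\log p\ll S\ll p$. Let $\sigma>0$ be so small that $\tau=\sigma/\sqrt S$ satisfies $\tau\sqrt p/\|\beta\|\to0$ and $G(u\tau,\alpha_*)=o(S)$ for each fixed $u$. Uniformly over $S\le n-N_*\le K_0S$,*
$$\|\widehat\beta_n-\beta\|^2=(1+o_P(1))\,\frac{\sigma^2N_*}{n-N_*}.$$

The reason that only one random quantity appears is geometric.

**Theorem 3.** *Let $C_1\subset C_2$ be closed convex cones in a Euclidean space of any dimension, and put $\Delta=d(C_2)-d(C_1)$. If $N(C_1)$ and $N(C_2)$ are defined by the same Gaussian vectors, then*
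$$\mathbb E\big(N(C_2)-N(C_1)-\Delta\big)^2\le K(1+\Delta)\log(2+d(C_2))$$
*for an absolute constant $K$.*

For $C_1=\{0\}$ this is, up to the logarithm, the transition width of [Amelunxen et al., 2014]. When $\Delta$ is small, it says that the two thresholds move together.

*Proof of Theorem 1.* We treat the two signs of $n-N_*$ separately. If $\nu=0$ and $n>N_*$, both sides of (8) vanish. Otherwise put $\tau=T(\pm S)$ and $S'=S+p\tau^a$. By (7), we have $\tau\to0$, $S'=o(p)$ and $p\tau^a+\nu^2/\tau^2\asymp S'$. Also
$$-\frac{dk}{d\log T}=aAp\,T^a+\frac{2\nu^2}{T^2}\ge c|k|.\tag{10}$$
So $T(k)\asymp\tau$ throughout the range of $k=n-N_*$. Moreover, changing $k$ by $\varepsilon S'$ changes $T$ by a factor $1+O(\varepsilon)$.

We condition on $\beta$. Every subsequence has a further subsequence along which the laws of large numbers below hold almost surely, so we may treat $\beta$ as deterministic. We have $\bar M(0,\alpha)=p\Psi_{\hat\rho}(\alpha)$, where $\hat\rho=\|\beta\|_0/p$. Hence $\alpha_*\to\alpha_c$, $d_*/p\to\delta_c$ by Lemma 1, and (A3) holds with $\|\beta\|\asymp\sqrt p$. Gaussian integration by parts gives
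$$\Psi_\rho-\tfrac\alpha2\Psi_\rho'=\rho+(1-\rho)P(|Z|>\alpha)=\tfrac12\Psi_\rho'',$$
so $\Psi_\rho''(\alpha_c)=2\delta_c$.

Let $R_\alpha(b)=\mathbb E(\eta(b+Z;\alpha)-b)^2$. Then $R_\alpha'(b)=2b\,P(|b+Z|\le\alpha)$. The envelope theorem gives $\partial_\tau(\tau\bar M)=\sum_jR_\alpha(\beta_j/\tau)$, and so
$$G(\tau,\alpha)=\sum_{j:\beta_j\ne0}\int_0^1\int_{|\beta_j|/(s\tau)}^\infty R_\alpha'(b)\,db\,ds.$$
The summands are nonnegative, bounded and increasing in $\alpha$ and $\tau$. By (A2) and dominated convergence, the mean of this sum over $\beta$ is asymptotic to
$$\frac{p\gamma\tau^a}{1+a}\int_0^\infty b^aR_\alpha'(b)\,db.$$
Its variance is at most a constant times its mean. Since $\gamma\int_0^\infty b^aR_{\alpha_c}'(b)\,db=A$, for fixed $u>0$ and $\alpha\to\alpha_c$ we get
$$G(u\tau,\alpha)=\frac{Ap(u\tau)^a}{1+a}+o(S').$$
Thus (9) holds at scale $S'$ for every level $u\tau$.

Now apply parts (a) and (b) of Lemma 2 in Section 4. Expanding the infimum in (11) around $\alpha_*$ produces the term
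$$\min_s\Big\{\delta_cp\,s^2-\frac{2\lambda s}{u\tau\alpha_c^2}\Big\}=-\frac{\lambda^2}{(u\tau)^2\alpha_c^4\delta_cp}.$$
Therefore, uniformly for $m-d_*=O(S')$,
$$2\alpha_*J_m(u\tau)+\frac\lambda{\alpha_*}=(m-d_*)u\tau+\frac{Ap(u\tau)^{1+a}}{1+a}+\frac{\nu^2}{u\tau}+o(\tau S').$$
The explicit terms are minimized at $u\tau=T(m-d_*)$. After division by $\tau S'$, they are uniformly strongly convex on compact ranges of $u>0$. Since $J_m$ is convex, $\tau_*(m)=(1+o(1))T(m-d_*)$ whenever $T(m-d_*)\asymp\tau$. Theorem 2 at scale $S'$, applied on a fine finite grid of levels $u\tau$, gives (8).

For the second claim, take $\varphi(x)=p^{-1}\sum_j\phi(\sqrt{d_*}\,x_j)$, composed with projection onto the ball of radius $2$. This function is $O(1)$-Lipschitz. The coordinate $\bar x_j$ equals $z_j-\alpha_*\operatorname{sign}\beta_j$ if $\beta_j\ne0$, and $\eta(z_j;\alpha_*)$ otherwise. The third implication of Theorem 2, together with (8) and the law of large numbers, finishes the proof. ∎

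*Proof of Corollary 1.* We first find the limit law of $N_*$, following [Goldstein et al., 2017]. Let $W=(|Z|-\alpha_c)_+$ and $r_0=\mathbb EW^2$.

Given $\beta$, Lemma 1 shows that $q_{C_*}=\sum_j\bar x_j^2+O_P(1)$. So $(q_{C_*}-d_*)/\sqrt p$ is asymptotically normal with variance $\rho(2+4\alpha_c^2)+(1-\rho)\operatorname{Var}W^2$. In (3), $(\chi_I^2-I)/\sqrt p$ is asymptotically $\mathcal N(0,2\delta_c)$ and independent of $I$. Dividing characteristic functions, and using the second part of (3), we find that $(N_*-d_*)/\sqrt p$ is asymptotically normal with variance
$$V_0=\rho(2+4\alpha_c^2)+(1-\rho)\operatorname{Var}W^2-2\delta_c=r_0(1+\alpha_c^2-\delta_c)>0.$$
The simplification uses $\mathbb EW^4=(3+\alpha_c^2)r_0-2\alpha_c\mathbb EW$ and $\rho\alpha_c=(1-\rho)\mathbb EW$.

Since $d_*=p\min_\alpha\Psi_{\hat\rho}(\alpha)+O(1)$, the randomness of $\hat\rho$ adds the variance $\rho(1-\rho)(1+\alpha_c^2-r_0)^2$. The two variances sum to $V$, so
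$$(N_*-\delta_cp)/\sqrt p\ \xrightarrow{d}\ \mathcal N(0,V).$$

It follows that $|n-N_*|/(\sqrt p+|n-\delta_cp|)$ and its reciprocal are bounded in probability. Theorem 1 now gives (8). Part (i) follows by rescaling (7).

For (ii), the derivative in (10) is at least $c\max\{|k|,\,p\,\omega^{2a/(2+a)}\}$. Under the stated condition this is $\gg\sqrt p$, so $T(n-N_*)=(1+o_P(1))T(n-\delta_cp)$. If the condition fails, (i) applies along a subsequence. The limit law there has a continuous part on $(0,\infty)$, which rules out concentration. ∎

*Proof of Corollary 2.* Apply Lemma 2(a) with $\sigma=\lambda=0$ and a suitable scale $o(S)$. This gives $\inf_\alpha\bar M(u\tau,\alpha)=d_*+o(S)$. By Lemma 2(b),
$$2\alpha_*J_m(u\tau)=(m-d_*)u\tau+\sigma^2/(u\tau)+o(\tau S).$$
Hence $\tau_*(m)^2\sim\sigma^2/(m-d_*)$ when $m-d_*\asymp S$. Theorem 2 on a grid of levels gives the claim. ∎

## 4 OPTIMIZATION LEMMA

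Throughout this section the assumptions of Theorem 2 hold. The error $\hat h_n$ minimizes
$$\mathcal C_n(h)=F(h)+\frac{\|X_nh-\sigma w\|^2}{2\lambda},$$
where the last term is read as a constraint when $\lambda=0$. Near the threshold this cost is almost flat in the size of $h$. We isolate that direction by defining
$$\Phi_n(t)=\min\{\mathcal C_n(h):\ e\cdot h=t\}.$$
The function $\Phi_n$ is convex and is minimized at $e\cdot\hat h_n$. Put
$$\mu(\tau)=\inf_{\alpha>0}\Big\{\bar M(\tau,\alpha)+\frac\lambda\tau\Big(\frac1\alpha-\frac\alpha{\alpha_*^2}\Big)\Big\}-\frac{\sigma^2}{\tau^2}.\tag{11}$$

**Lemma 2.** *Fix $u\in[1/2,3/2]$ and let $\tau_1=u\tau$.*

*(a) We have $\mu(\tau_1)=d_*+O(S)$. The infimum is attained at $\alpha=\alpha_*+O(\sqrt{S/p})$.*

*(b) Uniformly for $m-d_*=O(S)$,*
$$2\alpha_*J_m(\tau_1)+\lambda/\alpha_*=\tau_1(m-\mu(\tau_1))+o(\tau S).$$

*(c) Uniformly for $|n-N_*|\le K_0S$, we have $\Phi_n(\alpha_*\kappa\tau_1)=J_{n'}(\tau_1)+o_P(\tau S)$.*

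*Proof of Theorem 2.* We begin with the third implication. Choose a deterministic integer $n_0=d_*-o(p)$ such that $N_*-K_0S\ge n_0$ with probability tending to one. Put $r=\sqrt{d_*}$. Let $\mathcal B$ be the set of unit vectors $(x,x_0)\in\mathbb R^{p+1}$ with $|\varphi(x)-\mathbb E\varphi(\bar x/r)|\ge\varepsilon/2$.

Gordon's inequality, in the form of [Thrampoulidis et al., 2015], gives for every $s$
$$P\Big(\min_{\mathcal B}\{\|X_{n_0}x-x_0w\|+\alpha_*f_0(x)\}<s\Big)\le2P\Big(\min_{\mathcal B}\{\|g\|-z\cdot x-Zx_0+\alpha_*f_0(x)\}\le s\Big),$$
where $g\in\mathbb R^{n_0}$, $z$ and $Z$ are independent and standard normal. Strong concavity in the definition of $M$ gives
$$2r\,(z\cdot x-\alpha_*f_0(x))\le r^2+M(0,\alpha_*)-\|rx-\bar x\|^2.$$
Here $M(0,\alpha_*)=r^2(1+o_P(1))$. Since $\varphi(\bar x/r)$ is $r^{-1}$-Lipschitz in $z$, we also have $\|x-\bar x/r\|\ge\varepsilon/2-o_P(1)$ on $\mathcal B$. So, with probability tending to one,
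$$\|X_nx-x_0w\|+\alpha_*f_0(x)\ge\varepsilon^2r/16\qquad\text{on }\mathcal B,\text{ for all }n\ge n_0.\tag{12}$$

On the other hand, $F\ge f_0$ and the arithmetic–geometric mean inequality give
$$\|X_nh-\sigma w\|+\alpha_*f_0(h)\le\alpha_*\mathcal C_n(h)+\lambda/(2\alpha_*).\tag{13}$$
By Lemma 2, the right side is at most $K\tau S$ at $h=\hat h_n$, with probability tending to one. If $\|\hat h_n\|\ge\varepsilon\tau\sqrt p$, then at the unit vector along $(\hat h_n,\sigma)$ the left side of (12) is at most $o(\sqrt p)$. That vector is therefore not in $\mathcal B$. As $\sigma=o(\tau\sqrt p)$, the third implication follows.

Taking $\varphi(x)=e\cdot x$, and using $\mathbb E\,e\cdot\bar x=\alpha_*\kappa$, we obtain for each fixed $c>0$
$$\|\hat h_n\|=(1+o_P(1))\sqrt{d_*}\;\frac{e\cdot\hat h_n}{\alpha_*\kappa}\qquad\text{whenever }\|\hat h_n\|\ge c\tau\sqrt p.\tag{14}$$

Suppose now that $\tau_*(n'-\varepsilon S)\le\tau$, and put $u=1+\varepsilon/2$. By convexity, $J_{n'-\varepsilon S}(u\tau)\ge J_{n'-\varepsilon S}(\tau)$. Parts (b) and (c) of Lemma 2 then give
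$$2\alpha_*\big[\Phi_n(\alpha_*\kappa u\tau)-\Phi_n(\alpha_*\kappa\tau)\big]\ge\big(\varepsilon^2/2-o_P(1)\big)\tau S.$$
Hence $e\cdot\hat h_n<\alpha_*\kappa u\tau$, and (14) gives the first implication. If $\tau_*(n'+\varepsilon S)\ge\tau$, the same argument with $u=1-\varepsilon/2$ gives $e\cdot\hat h_n>\alpha_*\kappa u\tau$. Then (14) applies and gives the second. ∎

*Proof of Lemma 2.* Write $\alpha_b=\alpha_*+b\sqrt{S/p}$ for fixed $b\in\mathbb R$.

**Step 1: separating the direction $e$.** For $x_\perp\perp e$ and $\tau's<\|\beta\|$, homogeneity of $f$ gives
$$f_{\tau'}(se+x_\perp)=-\kappa s+f_{\tau'/(1-\tau's/\|\beta\|)}(x_\perp).\tag{15}$$
Define
$$M^\circ(\tau',\alpha)=(e\cdot z+\alpha\kappa)^2+\max_{x_\perp\perp e}\{2z\cdot x_\perp-\|x_\perp\|^2-2\alpha f_{\tau'}(x_\perp)\}.$$
This is $M$ with $F$ replaced by the convex function $se+x_\perp\mapsto-\kappa s+F(x_\perp)$. It therefore has the same monotonicity, convexity and Lipschitz properties as $M$, and it agrees with $M$ at $\tau'=0$. It is also $2\kappa^2$-strongly convex in $\alpha$. Let $\bar M^\circ$ and $G^\circ$ be the analogues of $\bar M$ and $G$.

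If $|e\cdot z|\le\sqrt p$ and $\alpha\le K$, the maximizers in $M$ and $M^\circ$ have $|s|\le K\sqrt p$. By (15) and (9) there is $\varepsilon_p\to0$ such that, for $\tau'\le2\tau$,
$$\bar M^\circ((1+\varepsilon_p)\tau',\alpha)-o(1)\le\bar M(\tau',\alpha)\le\bar M^\circ((1-\varepsilon_p)\tau',\alpha)+o(1).$$
In particular, $G^\circ(\tau',\alpha_*)=O(S)$ for $\tau'\le1.9\tau$.

The function $G^\circ(\tau',\cdot)$ is nonnegative and has a $Kp$-Lipschitz derivative. So its derivative at $\alpha_*$ is $O(\sqrt{pS})$, and $G^\circ(\tau',\alpha_b)=O(S)$. The convex function $\tau'\mapsto\tau'G^\circ(\tau',\alpha_b)$ is then $O(S)$-Lipschitz on $[0.4\tau,1.7\tau]$. These facts give
$$\bar M^\circ((1+o(1))\tau_1,\alpha_b)=\bar M(\tau_1,\alpha_b)+o(S)=d_*+O(S).\tag{16}$$
Strong convexity gives, with $c$ and $K$ independent of $b$,
$$\bar M(\tau_1,\alpha_b)\ge d_*+S\,(cb^2-K|b|-K-o(1)).\tag{17}$$
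The term containing $\lambda$ in (11) is $O(S|b|)$ at $\alpha_b$. Part (a) follows from (16), (17) and convexity.

For fixed $r\in\mathbb R$, set
$$\ell=\frac{\tau_1rS-\lambda/\alpha_*}{2\alpha_*},\qquad\mathcal L(\alpha)=\bar M(\tau_1,\alpha)+\frac{2\alpha\ell+\lambda/\alpha}{\tau_1}-\frac{\sigma^2}{\tau_1^2}.$$
The function $\mathcal L$ differs from the function minimized in (11) by $rS\alpha/\alpha_*$. The same localization therefore gives $\inf\mathcal L=\mu(\tau_1)+rS+o(S)$. By (6), $J_m(\tau_1)\le\ell$ if and only if $m\le\inf\mathcal L$. Varying $r$ over a fine finite grid proves (b).

**Step 2: a common fluctuation.** Put $\xi=q_{C_*}(z)-d_*$. We claim that, for deterministic $\tau'\le1.9\tau$,
$$M^\circ(\tau',\alpha_b)=\bar M^\circ(\tau',\alpha_b)+\xi+O_P(\sqrt S).\tag{18}$$
Let $x(\alpha)$ be the maximizer in $M^\circ(\tau',\alpha)$. Strong concavity and monotonicity in $\tau'$ give
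$$\|x(\alpha_*)-\bar x\|^2\le M(0,\alpha_*)-M^\circ(\tau',\alpha_*),$$
and the right side has mean $O(S)$. Also $\|x(\alpha_b)-x(\alpha_*)\|^2=O(S)$. The gradient of $M^\circ(\tau',\alpha_b)-M(0,\alpha_*)$ in $z$ is $2(x(\alpha_b)-\bar x)$. The Poincaré inequality and Lemma 1 now give (18).

**Step 3: level sets as cones.** Let $t=\alpha_*\kappa\tau_1$. Append to the design the column $-w$ and $p'$ further independent Gaussian columns $X_n'$. When $\lambda=0$, omit these $p'$ columns and all terms that involve them. Let $C$ be the closed cone generated by the compact convex set
$$\Big\{(h,\sigma,h'):\ e\cdot h=t,\quad F(h)+\frac{p'\|h'\|^2}{2\lambda}\le\ell\Big\}.$$
The point $(te,\sigma,0)$ is strictly feasible, because $F(te)=-\kappa t\asymp-p\tau$ while $\ell=o(p\tau)$.

For $n\le p'$,
$$\min\{p'\|h'\|^2:\ X_n'h'=v\}=v^\top(X_n'X_n'^\top/p')^{-1}v.$$
Let $\widetilde\Phi_n(t)$ be $\Phi_n(t)$ with this quadratic form in place of the squared norm of the residual. Then
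$$\widetilde\Phi_n(t)\le\ell\iff n<N(C).\tag{19}$$
For fixed $p$, the form tends to $\|v\|^2$ as $p'\to\infty$. Choose $p'\ge p^4$ so large that $\max_{n\le2p}|\widetilde\Phi_n(t)-\Phi_n(t)|=o_P(\tau)$. For $\lambda=0$, take $\widetilde\Phi_n=\Phi_n$.

**Step 4: projecting onto $C$.** Let $(z,z_0,z')$ be standard normal in the enlarged space. Write the nonzero points of $C$ as $(h,\sigma,h')/\tau'$, with $e$-coordinate $s=t/\tau'>0$. After division by $\tau'$, the inequality defining $C$ is a perspective function and hence convex. Lagrange duality and (15) give
$$q_C=\min_{\alpha\ge0}\Lambda(\alpha),\qquad\Lambda(\alpha)=\sup_{s>0}L(s,\alpha),$$
where
$$L(s,\alpha)=M^\circ\Big(\frac{\tau'}{1-t/\|\beta\|},\alpha\Big)-(s-e\cdot z-\alpha\kappa)^2+\frac{2\alpha\ell+2z_0\sigma}{\tau'}-\frac{\sigma^2}{\tau'^2}+\frac{\|z'\|^2}{1+\alpha\tau'p'/\lambda}.$$
The function $L$ is concave in $s$, and $\Lambda$ is convex.

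Choose $\varepsilon_p'\to0$ with $p\,\varepsilon_p'^2\gg S$, and consider the interval $|s/(\alpha_*\kappa)-1|\le\varepsilon_p'$. On it, $\tau'=(1+o(1))\tau_1$, and the last term of $L(s,\alpha_b)$ is $\lambda/(\alpha_b\tau')+o_P(1)$. Apply (16) and (18) at the two endpoints, and use monotonicity of $M^\circ$ in its first argument. Uniformly on the interval,
$$L(s,\alpha_b)=\xi+\mathcal L(\alpha_b)-(s-e\cdot z-\alpha_b\kappa)^2+o_P(S).$$
With probability tending to one, the square vanishes inside the interval and is $\gg S$ at its endpoints. By concavity,
$$\Lambda(\alpha_b)=\xi+\mathcal L(\alpha_b)+o_P(S).$$

Pointwise convergence in probability of convex functions is uniform on compact sets [Pollard, 1991]. Apply this in the variable $b$, along subsequences on which $(\mathcal L(\alpha_b)-d_*)/S$ converges. By (17), the minimizers stay in a compact range of $b$. Thus
$$q_C=\xi+\mu(\tau_1)+rS+o_P(S).\tag{20}$$

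**Step 5: comparing $C$ with $C_*$.** Let $\chi=|r|S/(2\alpha_*\kappa)$, and define
$$D=\{(x,x_0,x'):\ \alpha_*f_0(x)+\sqrt{p'}\,\|x'\|\le\chi\,e\cdot x\},\qquad C_+=C_*\cap\{e\cdot x\ge0\}.$$
We embed $C_*$ and $C_+$ in the enlarged space by adding zero coordinates. Then $C_+\subset C_*$ and $C_+\subset D$. The argument for (13) gives $C\subset D$.

By Lemma 1, $q_{C_+}=q_{C_*}$ with probability tending to one, and $d(C_+)=d_*-o(1)$. Bounding $q_D$ by its Lagrangian with multiplier $2$ gives
$$d(D)\le\bar M(0,\alpha_*)+2\chi\alpha_*\kappa+\chi^2+1+\mathbb E(\|z'\|-\sqrt{p'})_+^2=d_*+O(S).$$
Now (5), applied to $C_+\subset D$, and (20) yield
$$q_D-q_C=d(D)-\mu(\tau_1)-rS+o_P(S)=O_P(S).$$
By (5), the left side has variance at most four times its mean. So its mean is $O(S)$ and equals the deterministic term up to $o(S)$. That is, $d(C)=\mu(\tau_1)+rS+o(S)$.

Apply Theorem 3 to the pairs $C_+\subset C_*$, $C_+\subset D$ and $C\subset D$. Each has $\Delta=O(S)$ and statistical dimensions $O(p)$. Since $\sqrt{S\log p}=o(S)$,
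$$N(C)=N_*-d_*+\mu(\tau_1)+rS+o_P(S).$$
Insert this in (19) and vary $r$ over a fine finite grid. Uniformly for $|n-N_*|\le K_0S$,
$$2\alpha_*\Phi_n(t)+\lambda/\alpha_*=\tau_1(n'-\mu(\tau_1))+o_P(\tau S).$$
Together with (b), this proves (c). ∎

## 5 NESTED CONES

We prove Theorem 3 by revealing one equation at a time. A martingale over the rows was used for ridge regression in [Cheng and Montanari, 2024]. The rotation below is the Maurey–Pisier device [Pisier, 1986]. The first identity of Lemma 3 is a case of the classical kinematic formula, and we include a short proof.

**Lemma 3.** *Let $C$ be a closed convex cone, and let $z$ and $g$ be independent standard normal vectors. Put*
$$Y=q_C(z)-q_{C\cap g^\perp}(z),\qquad\zeta=g\cdot\Pi_Cz/\|\Pi_Cz\|,$$
*with $\zeta=0$ when $\Pi_Cz=0$. Then*
$$\mathbb EY=P(\Pi_Cz\ne0),\qquad\mathbb E(Y-\zeta^2)^2\le\frac K{1+d(C)}.$$

*Proof.* Let $z_\theta=z\cos\theta-g\sin\theta$, $g_\theta=z\sin\theta+g\cos\theta$ and $Q(\theta)=q_C(z_\theta)$. The law of $(z_\theta,g_\theta)$ does not depend on $\theta$.

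The planar convex set $\{(z\cdot x,-g\cdot x):x\in C,\ \|x\|\le1\}$ contains the origin. Its support function is $h=\sqrt Q$, and its squared radial function is $q_{C\cap g_\theta^\perp}(z_\theta)$. Computing twice its area in two ways gives
$$\int_0^{2\pi}q_{C\cap g_\theta^\perp}(z_\theta)\,d\theta=\int_0^{2\pi}(h^2-h'^2)\,d\theta.$$
Taking expectations yields $\mathbb EY=\mathbb E\zeta^2=P(\Pi_Cz\ne0)$.

For the second claim, write $d=d(C)$. Since $0\le Y\le q_C(z)$, we may assume $d\ge1$. Let $P_z$ be the Jacobian of $\Pi_C$ at $z$. It exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. For almost every $\theta$,
$$Q'=-2g_\theta\cdot\Pi_Cz_\theta,\qquad Q''=2\big(g_\theta^\top P_{z_\theta}g_\theta-z_\theta\cdot\Pi_Cz_\theta\big).$$
Meyer's inequality [Nualart, 2006, Prop. 1.5.4] states that, for $r\ge2$ and with $K_r$ independent of the dimension,
$$\|z\cdot\Pi_Cz-\operatorname{tr}P_z\|_{L^r}\le K_r\big(\|\Pi_Cz\|_{L^r}+\big\|\,\|P_z\|_F\big\|_{L^r}\big).$$
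Gaussian concentration gives $\|Q(0)-d\|_{L^r}\le K_r\sqrt d$. As $\|P_z\|_F^2\le\operatorname{tr}P_z$, it follows that $\|\operatorname{tr}P_z\|_{L^r}\le K_rd$. Given $z$, the variable $g^\top P_zg-\operatorname{tr}P_z$ has $L^r$ norm at most $K_r\|P_z\|_F$. Hence $Q'$ and $Q''$ have $L^r$ norms at most $K_r\sqrt d$.

Let $Q^*=\sup_{0<|\theta|\le\pi}\theta^{-1}\int_0^\theta|Q''|$. By stationarity and the Hardy–Littlewood maximal inequality on the circle, $\|Q^*\|_{L^r}\le K_r\sqrt d$. So
$$\Xi=\frac{|Q(0)-d|+|Q'(0)|+Q^*}{d}\qquad\text{satisfies}\qquad\|\Xi\|_{L^r}\le K_rd^{-1/2}.$$

By the minimax theorem, $q_{C\cap g^\perp}(z)=\inf_sq_C(z-sg)$. Putting $s=\tan\theta$ gives
$$Y=\sup_{|\theta|<\pi/2}\{Q(0)-Q(\theta)-Q(\theta)\tan^2\theta\}.$$
Suppose $\Xi\le c$ for a small absolute constant $c$. Then $Q(\theta)=Q(0)(1+O(\Xi))$, and $|Q(\theta)-Q(0)-\theta Q'(0)|\le Q^*\theta^2/2$. Since $\tan^2\theta\ge\theta^2$ and $Q'(0)^2=4\zeta^2Q(0)$,
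$$Y\le\sup_\theta\{-\theta Q'(0)-\theta^2Q(0)(1-K\Xi)\}=\frac{\zeta^2}{1-K\Xi}.$$
The choice $\theta=-Q'(0)/(2Q(0))$ gives $Y\ge\zeta^2(1-K\Xi)$. So this event contributes at most $K\,\mathbb E\zeta^4\Xi^2\le K/d$ to $\mathbb E(Y-\zeta^2)^2$.

On the complement, $|Y-\zeta^2|\le Q(0)+\zeta^2$. Its contribution is at most $Kd^2P(\Xi>c)^{1/2}$, which is at most $K/d$ on taking $r=12$. ∎

*Proof of Theorem 3.* Let $\mathcal F_n$ be generated by $g_1,\dots,g_n$.

**One cone.** Write $N=N(C)$ and $d=d(C)$, and put
$$d_n=d(C\cap L_n),\qquad\pi_n=P_z(\Pi_{C\cap L_n}z\ne0),\qquad N^\circ=\sum_{n<N}\pi_n\le N.$$
By Lemma 3, $d_n+\sum_{i<n}\pi_i$ is a martingale from $d$ to $N^\circ$. Its increments have conditional variance at most $K$ and vanish from time $N$ on. Hence $\mathbb EN^\circ=d$ and $\mathbb E(N^\circ-d)^2\le K\,\mathbb EN\le K(1+d)$.

By (3), $\mathbb E(N-N^\circ)\le1$. Applied to the cone $C\cap L_n$, this says that $\mathbb E[\sum_{n\le i<N}(1-\pi_i)\mid\mathcal F_n]\le1$. Expanding the square gives
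$$\mathbb E(N-N^\circ)^2\le2,\qquad\text{and hence}\qquad\mathbb E(N-d)^2\le K(1+d).\tag{21}$$

**One step for two cones.** From now on $d$, $d_n$ and $N$ refer to $C_2$, which we may assume is not $\{0\}$. Then $d\ge1/2$. Let $Y_j$, $\zeta_j$ and $q_j$ correspond to $C_j$.

Condition on $z$. If $q_1>0$, then $\zeta_1$ and $\zeta_2$ are standard normal, and by (4) their squared correlation is at least $q_1/q_2$. Therefore
$$\mathbb E_g(\zeta_2^2-\zeta_1^2)^2\le4(q_2-q_1)/q_2.$$
This also holds when $q_1=0<q_2$, and the left side vanishes when $q_2=0$. By (5), $P(q_2<d/2)\le16/d$. So $\mathbb E(\zeta_2^2-\zeta_1^2)^2\le K(1+\Delta)/(1+d)$. Since $1/(1+d(C_1))\le(1+\Delta)/(1+d)$, Lemma 3 gives the same bound for $\mathbb E(Y_2-Y_1)^2$.

Put $\Delta_n=d(C_2\cap L_n)-d(C_1\cap L_n)$. This is a nonnegative supermartingale, because $\pi_n$ is at least as large for $C_2$ as for $C_1$. Apply the last bound to the cones $C_j\cap L_n$ and use Jensen's inequality. Orthogonality of martingale increments gives
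$$\mathbb E\big(N^\circ(C_2)-N^\circ(C_1)-\Delta\big)^2\le K\,\mathbb E\sum_{n<N}\frac{1+\Delta_n}{1+d_n}.\tag{22}$$

**Summation.** We have $\mathbb E\Delta_n\le\Delta$. We also have $\mathbb E\Delta_n\le\mathbb Ed_n\le\mathbb E(N-n)_+$. Use the first bound for $n\le d$ and the second for $n>d$. By (21),
$$\mathbb E\sum_{n<N}(1+\Delta_n)\le\mathbb EN+(d+1)\Delta+\mathbb E(N-d)^2\le K(1+\Delta)(1+d).\tag{23}$$
For integers $0\le k\le\log_2(1+d)$, let $n_k$ be the first $n$ with $1+d_n<2^{k+1}$. Then
$$\frac1{1+d_n}\le\sum_k2^{-k}\,\mathbb I\{n\ge n_k\}.$$
Apply (23) conditionally on $\mathcal F_{n_k}$, and use $\mathbb E\Delta_{n_k}\le\Delta$. Each $k$ contributes at most $K(1+\Delta)$ to the right side of (22). There are at most $K\log(2+d)$ values of $k$. Finally, (21) lets us replace $N^\circ$ by $N$ for both cones. ∎

## 6 DISCUSSION

Under (A1) and (A2), the concentration of the LASSO loss around state evolution breaks down in an explicit window at the Donoho–Tanner threshold. Inside the window the shape of the error remains deterministic, while its size is a function of the realized recovery threshold $N_*$. Equation (8) holds jointly for any fixed number of choices of $n$, $\sigma$ and $\lambda$, with the same $N_*$.

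Several cases remain open. We use Gaussianity of both the design and the noise. Priors whose nonzero values are bounded away from zero are not covered by Theorem 1. Finally, the results do not describe the last $O(\log p)$ measurements before exact recovery.
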